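# Short-Range Oversquashing on Rewired Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNNs) can suffer from oversquashing even when information has to travel only two hops. Mishayev, Sverdlov, Amir and Dym showed this with the Two-Radius problem, in which $n$ labels must pass through a central node that consequently needs $\Omega(n\log n)$ bits of memory. Their theorem and its later refinement use this particular cut, and leave open what a better graph could achieve.

In this work, we extend the theorem to arbitrary graphs and to any constant accuracy. For networks with bounded *cross-talk*, a stability condition that holds automatically on the original graph, we determine the trade-off between edges and memory at every fixed depth $T$, up to logarithmic factors. With $O(n)$ edges, the optimal memory has order $n$ for $T=2$ and $n^{1/(\lfloor T/2\rfloor+1)}$ for $T\ge3$.

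We also prove bounds that need no stability condition. With two iterations, the $\Omega(n\log n)$ bound holds on every graph with $O(n)$ edges, and the memory is polynomial on every graph with $n^{4/3-\varepsilon}$ edges.

## 1 Introduction

MPNNs are efficient because they communicate only along the edges of a graph and keep a small feature vector at each node. The same two properties cause *oversquashing* [1]: a node may have to relay more information than its features can hold. The usual remedy is *rewiring*, in which the network is run on a modified graph that has virtual nodes, expander edges or other shortcuts.

Mishayev et al. [2] isolated this bottleneck in the Two-Radius problem. There, $n$ target nodes retrieve labels from $n$ source nodes through indistinguishable central nodes. They proved that an exact solution needs very large features, and observed in experiments that a virtual node helps little. Their proof counts the states of one node that separates the sources from the targets. It gives nothing for a rewired graph with no small separator, and such graphs exist with $O(n)$ edges.

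We ask how much the best possible rewiring can help. Our main result, Theorem 2, gives lower and upper bounds with matching exponents, for every number of edges and every fixed number $T$ of iterations. For graphs with $O(n)$ edges and networks with bounded cross-talk, the optimal memory per node is as follows, up to a factor of $\log n$.

| Iterations $T$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Optimal memory | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/4}$ |

Thus rewiring lowers the exponent, but the memory stays polynomial at every constant depth. The lower bound follows from an inequality valid for every network on every graph (Theorem 3). On the original graph, this inequality gives the bound of [2] with the optimal leading constant, at every accuracy level.

Cross-talk measures how many answers are lost when some targets withdraw their requests, and it enters Theorem 2 as a parameter. Theorems 4 and 5 dispense with it for two iterations, for three iterations on graphs with $O(n)$ edges, and for bounded-degree graphs with virtual nodes. We do not remove it in general, which would require a major advance in circuit complexity (Section 3).

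### 1.1 Related Work

**Capacity bounds for oversquashing.** Counting arguments for oversquashing go back to Alon and Yahav [1]. The closest results to ours are Theorem 2 of [2] and its refinement by Marcoccia [3]. The latter shows that $k$ separately addressable central states, each with $d$ coordinates of $b$ bits, solve the Two-Radius problem exactly only if $kdb\ge\log_2 n!$, and gives a matching construction. Both results concern exact solutions in which all information crosses a given set of central states.

**Rewiring and sparse attention.** Rewiring methods use curvature [4], expanders [5], or expanders together with virtual nodes [6]. Loukas [7] derived depth–width lower bounds for MPNNs on specially constructed hard graphs, whereas here the designer of the network chooses the graph. Lower bounds for restricted forms of attention, on other tasks, appear in [8, 9].

**Circuits with arbitrary gates.** Several of our tools come from this area. Treating a few highly connected nodes as public information follows Valiant [10], and the search for a gap in the degrees comes from lower bounds for superconcentrators [11]. Cherukhin [12] and Jukna [13] vary a few inputs and count the gates that do not see them. Lemma 1 is a multi-round argument of this kind. Lemma 2 is related in spirit to the cut-set bound for coded caching [14].

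**Permutation routing.** Our construction adapts routing on butterfly networks [15], with replies that retrace their requests as in Ranade's scheme [16]. When the permutation is known in advance, networks of depth $T$ need $n^{1+1/T}$ edges up to logarithmic factors [17]. Our exponent is larger because the network must also discover which source matches which target.

### 1.2 Notation and Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. In a graph $G=(V,E)$, the set $N[v]$ consists of $v$ and its neighbors, and $N[U]=\bigcup_{v\in U}N[v]$. An MPNN with $T\ge 2$ iterations starts from input features $h_v^0$ and computes
$$h_v^{t}=\phi_t\big(h_v^{t-1},\ \psi_t(\{h_u^{t-1}: uv\in E\})\big),\qquad t=1,\dots,T, \tag{1}$$
where $\psi_t$ is a function of a multiset. Our constructions have this form. Our lower bounds allow more: $h_v^t$ may be any function of the tuple $(h_u^{t-1})_{u\in N[v]}$, chosen separately for each $v$ and $t$. This covers attention along edges, unique node names and positional encodings of the graph.

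The feature $h_v^t$ has $d_t$ coordinates of $b$ bits each. The *history* of $v$ is $(h_v^1,\dots,h_v^{T-1})$, and the *memory* of the network is
$$w=b\sum_{t=1}^{T-1}d_t .$$
A history therefore takes at most $2^w$ values. We assume $w\ge\log n$, so that a node can hold one label.

## 2 Oversquashing: With and Without Rewiring

We first recall the transfer task of [2]. The node set is a disjoint union of $n$ *sources* $S$, $n$ *targets* $Q$, and any number of *central nodes* $C$. An instance assigns the identifiers $[n]$ bijectively to the sources and bijectively to the targets, and specifies a permutation $\ell$ of $[n]$.

The source with identifier $i$ has input $(i,\ell(i))$. The target with identifier $i$ has input $(i,0)$, and is *correct* if its final feature is the label $\ell(i)$. These two nodes form a *matched pair*. Central nodes have fixed inputs. A network has *accuracy* $\alpha$ if, on a uniformly random instance, the expected number of correct targets is at least $\alpha n$.

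In the Two-Radius graph $\mathcal G_{n,k}$, there are $k$ identical central nodes, each adjacent to all sources and targets.

**Theorem 1** (Mishayev et al. [2]). *Two iterations suffice to solve the task exactly on $\mathcal G_{n,k}$, and every exact solution of the form (1) has $b\sum_{t=1}^Td_t\ge\frac n2\log\frac n2$.*

### 2.1 The Rewired Two-Radius Problem

We now let $G$ be any graph on $S\cup C\cup Q$, fixed before the instance is drawn, and we allow central nodes to have distinct inputs. We write $m=\Delta n$ for the number of edges and assume $\Delta\ge1$.

For $H\subseteq V$ and $J\subseteq Q$, the *$(H,J)$-run* on an instance is the ordinary run with two changes. The targets in $J$ are *masked*: their input is replaced by $(0,0)$. The nodes in $H$ are *frozen*: at iterations $1,\dots,T-1$ they take the features that they have in the ordinary run.

**Definition.** A network has accuracy $\alpha$ with *cross-talk* $\kappa\ge1$ if, for all $H$ and $J$, the expected number of correct targets outside $J$ in the $(H,J)$-run is at least $\alpha n-\kappa|J|$.

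For $J=\emptyset$ this is just accuracy $\alpha$, and every network of accuracy $\alpha$ has cross-talk at most $n$. The lower bound below uses the condition for a single set $H$, consisting of the nodes of high degree. On $\mathcal G_{n,k}$ with $H=C$, it holds with $\kappa=1$ for every network. Section 4 shows that it also follows from a Lipschitz bound on the iterations.

**Theorem 2.** *Let $\rho=\lfloor T/2\rfloor+1$.*

*(a) Fix $T\ge2$ and let $b=O(\log n)$. For all large $n$ and all $1\le h\le n^{1/\rho}$, there are a graph with $O(hn)$ edges and an MPNN with $T$ iterations that has accuracy $1-1/n$ with cross-talk $1$, and memory*
$$w=O\Big(\big(\tfrac{n}{h^2}+\log n\big)\log n\Big)\ \text{ if }T=2,\qquad w=O\Big(\big(\tfrac{n^{1/\rho}}{h}+\log n\big)\log n\Big)\ \text{ if }T\ge3 .$$

*(b) For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds for all $n\ge1/c$. On any graph with $\Delta n$ edges, any MPNN with $T$ iterations that has accuracy $\alpha$ with cross-talk $\kappa$ satisfies*
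$$w\ \ge\ \frac{c\,n}{(\kappa\Delta)^2}\ \text{ if }T=2,\qquad w\ \ge\ \frac{c\,(n\log n)^{1/\rho}}{\kappa\Delta}\ \text{ if }T\ge3 .$$

For bounded $\kappa$, the two parts agree within a factor $O(\log n)$, apart from the additive term $\log^2n$ in (a). The constant in (b) does not depend on $T$. Hence, if $\Delta$, $w$ and $\kappa$ are all polylogarithmic, then $T=\Omega(\log n/\log\log n)$, although the original problem has radius two.

### 2.2 A Bottleneck Inequality for Every Graph

The next theorem replaces the separator in the proof of Theorem 1 by an arbitrary set $H$. It makes no assumption on the network.

**Theorem 3.** *Let $H\subseteq V$, and suppose that the joint history of $H$ takes at most $2^s$ values over all instances. Let $J\subseteq Q\setminus H$ have size $M\ge1$. Write $B(j,r)$ for the ball of radius $r$ around $j$ in $G-H$, and put*
$$\beta=\max_{j\in J}\Big(\,\big|S\cap N[B(j,1)]\big|\log n+\mathbf 1_{T\ge3}\cdot w\,\big(|B(j,\rho)|-1\big)\Big).$$
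*Let $X$ be the number of $j\in J$ that are correct in the $(H,J\setminus\{j\})$-run. Then for every integer $2\le K\le n$,*
$$\mathbb E X\ \le\ \frac{s+5M}{\log K}+\frac{K\beta}{\log n}. \tag{2}$$

For an MPNN of the form (1) on $\mathcal G_{n,k}$, take $H=C$, $J=Q$ and $K=n$. All central nodes have the same history, so $s=w$. Also $\beta=0$, and masking other targets does not change the output of $j$. Thus accuracy $\alpha$ forces
$$w\ge\alpha n\log n-5n .$$
The leading term is optimal, since a central node can store $\ell(1),\dots,\ell(\lceil\alpha n\rceil)$.

The radius in the definition of $\beta$ is $\rho$, about half the radius of the receptive field. The reason is that a node can respond to a request only if it hears the request early enough for its reply to return.

**Lemma 1.** *Fix the identifiers of the sources and of the targets outside $J$, and a history $\eta$ of $H$. For $j\in J$, let $g_j^\ell(i)$ be the output of $j$ when the labels are given by $\ell$, the set $H$ is forced to follow $\eta$, the set $J\setminus\{j\}$ is masked, and $j$ has identifier $i$. As $\ell$ varies, the table $g_j^\ell=(g_j^\ell(i))_{i}$ takes at most $2^\beta$ values.*

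*Proof.* Call the run in which $j$ is also masked the reference run. Let $\delta(v)$ be the distance from $j$ to $v$ in $G-H$. By induction on $t$, if $v\notin H$ and $\delta(v)>t$, then $h_v^t$ equals its value in the reference run, for every $i$.

Let $y$ consist of the labels of the sources in $N[B(j,1)]$ and, if $T\ge3$, the reference histories of the nodes of $B(j,\rho)\setminus\{j\}$. Then $y$ does not depend on $i$ and takes at most $2^\beta$ values. We claim that $(y,i)$ determines $h_v^t$ whenever
$$v\notin H,\qquad 1\le t\le T,\qquad \delta(v)\le\min(t,T-t).$$

For $t=1$ we have $v\in B(j,1)$, so all inputs in $N[v]$ are known. For $t\ge2$, consider $u\in N[v]$. If $u\in H$, then $h_u^{t-1}$ is given by $\eta$. Otherwise $\delta(u)\le T-(t-1)$, and there are two cases.

- If $\delta(u)\le t-1$, then $h_u^{t-1}$ is determined by induction. This is always the case when $T=2$.
- If $\delta(u)>t-1$, then $h_u^{t-1}$ has its reference value. This value is recorded in $y$, since $\delta(u)\le\min(t,T-t)+1\le\rho$.

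This proves the claim. Taking $(v,t)=(j,T)$ shows that $y$ determines the table. ∎

The second lemma says that tables with short descriptions are very unlikely to answer many requests.

**Lemma 2.** *Let $A\subseteq[n]$ with $|A|=|J|=M$. Let $\ell$ be a uniform permutation of $[n]$, and let $q:J\to A$ be an independent uniform bijection. For each $j\in J$, let $g_j:A\to[n]$ be a table that depends only on $\ell$ and takes at most $2^\beta$ values. Then, for every integer $2\le K\le n$, the number $Y$ of $j$ with $g_j(q(j))=\ell(q(j))$ satisfies*
$$\mathbb E K^{Y}\le 2^{5M}K^{K\beta/\log n}.$$

*Proof.* We use the following fact twice. A uniform injection from an $M$-set into an $N$-set has density at most $\prod_{r<M}\frac N{N-r}\le \frac{M^M}{M!}\le e^M$ with respect to a uniform map.

Put $k=K-1$, and let $p_i$ be the fraction of $j\in J$ with $g_j(i)=\ell(i)$. Applying the fact to $q^{-1}$ gives
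$$\mathbb E[K^Y\mid\ell]\le e^M\prod_{i\in A}(1+kp_i). \tag{3}$$

Draw $j_1,\dots,j_k$ independently and uniformly from $J$, and let $N_i$ count the indices $r$ with $g_{j_r}(i)=\ell(i)$. Given $\ell$, the variable $N_i$ is binomial with parameters $k$ and $p_i$, so
$$\mathbb E\Big[\frac1{1+N_i}\,\Big|\,\ell\Big]\le\min\Big(1,\frac1{(k+1)p_i}\Big)\le\frac2{1+kp_i}.$$
By Jensen's inequality, $\mathbb E[\log(1+N_i)\mid\ell]\ge\log(1+kp_i)-1$. Summing over $i$ and applying Jensen's inequality again,
$$\prod_{i\in A}(1+kp_i)\le2^M\,\mathbb E\Big[\prod_{i\in A}(1+N_i)\,\Big|\,\ell\Big]. \tag{4}$$

Now fix $j_1,\dots,j_k$ and put $a=\log n/\log K\ge1$. The tuple $(g_{j_1},\dots,g_{j_k})$ has at most $2^{k\beta}$ possible values. For one such value $f$, let $N_i^f$ count the indices $r$ with $f_r(i)=\ell(i)$. Since $0\le N_i^f\le k$ and $K^a=n$, convexity gives
$$(1+N_i^f)^a\le1+(n-1)N_i^f/k .$$
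If the labels $\ell(i)$, $i\in A$, were independent and uniform, the right-hand sides would be independent with means at most $2$. By the fact above, $\mathbb E\prod_i(1+N_i^f)^a\le(2e)^M$. Summing over $f$,
$$\mathbb E\prod_i(1+N_i)\le\Big(\mathbb E\prod_i(1+N_i)^a\Big)^{1/a}\le\big(2^{k\beta}(2e)^M\big)^{1/a}\le(2e)^MK^{k\beta/\log n}.$$
Combine this with (3), (4) and $4e^2<2^5$. ∎

*Proof of Theorem 3.* Condition on the identifiers of the sources and of the targets outside $J$. The remaining identifiers form a set $A$, and are assigned to $J$ by a uniform bijection $q$ independent of $\ell$.

For each possible history $\eta$ of $H$, let $Y_\eta$ be the count of Lemma 2 for the tables of Lemma 1. When $\eta$ is the actual history, $X=Y_\eta$. Therefore
$$K^{\mathbb EX}\le\mathbb EK^X\le\sum_\eta\mathbb EK^{Y_\eta}\le2^{s+5M}K^{K\beta/\log n}.$$
Take logarithms and average over the conditioning. ∎

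*Proof of Theorem 2(b).* Put $\Delta'=8\Delta/\alpha$, and let $\Gamma$ be the set of targets of degree at most $\Delta'$. At most $2m/\Delta'=\alpha n/4$ nodes have larger degree. Set
$$M=\Big\lceil\frac{\alpha n}{4\kappa}\Big\rceil,\qquad D=\kappa\Delta' w,\qquad H=\{v:\deg v>D\}.$$
Then $M\le|\Gamma|$ and $\Gamma\cap H=\emptyset$, and we may take $s=|H|w\le2mw/D\le M$.

For any $J'\subseteq\Gamma$ of size $M-1$, the expected number of correct targets of $\Gamma\setminus J'$ in the $(H,J')$-run is at least
$$\alpha n-\kappa(M-1)-\alpha n/4\ge\alpha n/2 .$$
So a uniform $j\in\Gamma\setminus J'$ is correct with probability at least $\alpha/2$. If $J'$ is uniform, then $J=J'\cup\{j\}$ is a uniform $M$-subset of $\Gamma$ and $j$ is uniform in $J$. Hence some $J$ has $\mathbb EX\ge\alpha M/2$.

Apply (2) with $K=2^{\lceil24/\alpha\rceil}$. Its first term is at most $\alpha M/4$, so
$$\beta\ge\frac{c_0\,n\log n}{\kappa},\qquad\text{where } c_0=\frac{\alpha^2}{16K}.$$
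On the other hand, for $j\in\Gamma$ the degree bounds give
$$|S\cap N[B(j,1)]|\le\Delta'D,\qquad |B(j,\rho)|-1\le2\Delta'D^{\rho-1}.$$

If $T=2$, then $\beta\le\Delta'D\log n$, and so $(\kappa\Delta')^2w\ge c_0n$. If $T\ge3$, then $w\ge\log n$ and $\rho\ge2$ give $\beta\le3\Delta'wD^{\rho-1}=3D^\rho/\kappa$. Hence $\kappa\Delta'w=D\ge\frac{c_0}3(n\log n)^{1/\rho}$. ∎

### 2.3 A Near-Optimal Rewiring

*Proof of Theorem 2(a).* Round $h$ down to a power of two. Call $(i,\ell(i))$ an *item*, and the identifier of an unmasked target a *request*. Every central node stores its own name, at most $\lambda$ items and at most $\lambda$ requests, and discards any excess. We choose $\lambda$ below. Nodes keep their features except where stated. Since names are part of the features, all the rules have the form (1).

**Two iterations.** Split the sources into $h$ groups of size at most $2n/h$, and do the same for the targets. For each source group and each target group, add a *junction* node adjacent to all their members. This uses $2hn$ edges. In the first iteration, a junction stores those items of its neighbors that another neighbor requests. In the second, each target reads its item.

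**The graph for $T\ge3$.** Put $g=\lfloor(T-1)/2\rfloor$. Let $D$ be the least power of two with $N=D^\rho\ge n$, so that $N\le2^\rho n$ and $h\le D$. Give the sources distinct positions $(p_0,\dots,p_{\rho-1})\in[D]^\rho$, and do the same for the targets.

For an identifier $i$, write $i-1$ with $\log N$ bits. Cut the leading bits into a block $z_1$ of length $\log h$ and blocks $z_2,\dots,z_g$ of length $\log D$. At most $N/(hD^{r-1})$ identifiers have a given prefix $(z_1,\dots,z_r)$.

We build the same structure on the source side and on the target side. Level $0$ consists of the sources, or the targets, named by their positions. For $1\le r\le g$, level $r$ has one *relay* for each name
$$(z_1,\dots,z_r;\ p_r,\dots,p_{\rho-1}).$$
This relay is adjacent to the at most $D$ nodes $(z_1,\dots,z_{r-1};\ *,p_r,\dots,p_{\rho-1})$ of level $r-1$. The two sides are joined as follows, where $z=(z_1,\dots,z_g)$.

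- If $T$ is odd, then $g=\rho-1$. Join each source-side relay $(z;p)$ to all target-side relays $(z;*)$.
- If $T$ is even, then $g=\rho-2$. For each $(z;p,p')$, add a junction adjacent to the source-side relays $(z;*,p)$ and the target-side relays $(z;*,p')$.

Each level of relays has $hD^{\rho-1}$ nodes, and so does the layer of junctions. Hence there are at most $ThN=O(hn)$ edges.

**The network for $T\ge3$.** At iteration $r\le g$, each relay of level $r$ collects from its neighbors the items or requests whose identifiers have its prefix. If $T$ is even, the junctions then act as in the case $T=2$. Next, the target-side relays of levels $g,g-1,\dots,1$, one level per iteration, copy from their neighbors the items matching their stored requests. Finally, each target reads its item.

This takes $T$ iterations. An item and its request reach level-$g$ relays with the same $z$, and the item then retraces the path of the request. So all targets are correct unless something is discarded.

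**Loads.** Any $\lambda$ given identifiers all lie in a given set of $u$ sources with probability at most $(u/n)^\lambda$. The same holds, independently, for targets. By a union bound, a given node handles at least $\lambda$ identifiers with probability at most $\mu^\lambda/\lambda!$, where $\mu$ is as follows.

- For a junction with $T=2$, we can take $\mu=n(2/h)^2$.
- For a relay of level $r$, we can take $\mu=\frac N{hD^{r-1}}\cdot\frac{D^r}n\le2^\rho D/h$.
- For a junction with $T\ge4$, we can take $\mu=\frac{D^3}h\big(\frac{N}{Dn}\big)^2\le4^\rho D/h$.

Take $\lambda=\lceil2e\mu+4\log n\rceil$ for the largest relevant $\mu$. Then $\mu^\lambda/\lambda!\le2^{-\lambda}\le n^{-4}$. There are $O(n^2)$ nodes, so with probability at least $1-1/n$ nothing is discarded. The memory is $O(\lambda\log n)$, as claimed.

**Cross-talk.** Consider an instance on which nothing is discarded. Apart from discarding, every rule is monotone in the sets held by the node and its neighbors. By induction, each set in an $(H,J)$-run is contained in the corresponding set of the ordinary run, so again nothing is discarded. The request and item of an unmasked target still appear at every node of their route, whether or not that node is frozen. The expected number of correct targets outside $J$ is therefore at least $(1-1/n)(n-|J|)\ge(n-1)-|J|$. ∎

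## 3 Lower Bounds Without a Cross-Talk Assumption

A network with large cross-talk might combine many requests in a fragile code. At small depth, we can show that this does not remove the bottleneck.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and let $n$ be large. Consider any MPNN of accuracy $\alpha$ on any graph with $\Delta n$ edges.*

*(a) If $T=2$, then $w=\Omega\big(\sqrt n\,\log n/\Delta^{3/2}\big)$, with a constant depending only on $\alpha$.*

*(b) If $T=2$ and $\Delta$ is bounded, then $w=\Omega(n\log n)$.*

*(c) If $T=3$ and $\Delta$ is bounded, then $w\ge n^{c}$, where $c>0$ depends only on $\alpha$ and the bound on $\Delta$.*

*Proof idea.* For (a), we show that the low-degree neighbors of a random set of targets know almost nothing about the answers of those targets. The answers must then pass through $O(\Delta^2)$ nodes of high degree. For (b) and (c), we find many matched pairs whose short paths are all cut by a small set. Full proofs are in Appendix A.

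Part (b) shows that, at depth two, the original Two-Radius graph is optimal up to a constant among all graphs with $O(n)$ edges.

There is a known obstacle to deleting $\kappa$ from Theorem 2(b). Suppose that a Boolean circuit of depth three, with arbitrary gates and $W$ wires, solves the task. It yields a network in our general model with $O(W+n)$ edges, three iterations and $w=O(\log n)$. The bound without $\kappa$ would thus give $W\ge n^{3/2-o(1)}$. To our knowledge, no bound $n^{1+\varepsilon}$ is known at depth three for any explicit operator; see [12, 18].

## 4 Virtual Nodes and Sparse Transformers

A common design combines a bounded-degree graph with a few virtual nodes [6]. For such graphs the bottleneck remains nearly linear, again with no assumption on cross-talk.

**Theorem 5.** *Fix $\alpha,\varepsilon>0$. Suppose that deleting $k$ central nodes leaves a graph in which every ball of radius $T$ has at most $\tau\le n^{1-\varepsilon}$ nodes. Then every MPNN with $T$ iterations and accuracy $\alpha$ satisfies $kw=\Omega\big((n/\tau)\log n\big)$.*

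For example, a constant-degree expander with $k$ distinguishable virtual nodes needs $kw\ge n^{1-o(1)}$ whenever $T=o(\log n)$.

A transformer with a fixed attention pattern is a network in our general model, with an edge for each pair of nodes that may interact in some layer. Theorem 2 thus applies to every such pattern. For Lipschitz layers, it also applies without finite precision.

**Theorem 6.** *Fix $\alpha$, $T$ and $L\ge1$. Consider a network with real features and one-hot encoded identifiers and labels, on a graph with $\Delta n$ edges. Suppose that each iteration is $L$-Lipschitz as a map on the matrix of node features, in the Frobenius norm. Suppose also that targets output a score for each label, and that on average $\alpha n$ targets score the correct label at least $1$ above all others. Then $d=\sum_{t<T}d_t$ satisfies*
$$d=\Omega\Big(\frac n{\Delta^2\log n}\Big)\ \text{ if }T=2,\qquad d=\Omega\Big(\frac{n^{1/\rho}}{\Delta\log n}\Big)\ \text{ if }T\ge3 .$$

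Both theorems are proved in Appendix A.

## 5 Conclusion

We have extended the short-range bottleneck of [2] from one family of graphs to all graphs. For networks with bounded cross-talk and a fixed number $T\ge3$ of iterations, the optimal product of edges and memory is $n^{1+1/(\lfloor T/2\rfloor+1)}$ up to a logarithmic factor. With two iterations and linearly many edges, no network on any graph improves on the order $n\log n$ of the original problem.

The logarithmic gap in Theorem 2 remains open, as do the optimal exponents under unrestricted cross-talk. Our bounds also assume that the graph is chosen before the features are seen, so they do not cover rewiring that depends on the identifiers.

## Appendix A: Proofs

Parts (a) and (b) of Theorem 4 share the following notation. We may assume $\Delta\le n^{1/3}$, since otherwise (a) follows from $w\ge\log n$. Let $\Delta'=8\Delta/\alpha$ and $\Gamma$ be as in the proof of Theorem 2(b), and put
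$$\epsilon=\frac{\alpha}{24},\qquad\theta=\frac{\epsilon n}{\Delta'+1},\qquad H=\{v:|N[v]|>\theta\}.$$
For large $n$, no node of degree at most $\Delta'$ lies in $H$, and $|H|\le4m/\theta=O(\Delta^2)$. Write $L_v=N[v]\setminus H$. For $j\in\Gamma$, the set $S_j=S\cap N[L_j]$ has at most $(\Delta'+1)\theta=\epsilon n$ elements.

*Proof of Theorem 4(a).* Let
$$M=\Big\lfloor\frac{\epsilon n\log n}{(\Delta'+1)w}\Big\rfloor\le\epsilon n .$$
If $M=0$, then $w=\Omega(n\log n/\Delta)$ and we are done. Otherwise, draw distinct $j_0,j_1,\dots,j_M\in\Gamma$ uniformly and independently of the instance. Let $R$ consist of these targets and all identifiers.

Let $x_u$ be the label at source $u$, so that $x$ is a uniform bijection independent of $R$. Let $A_r$ be the correct answer of $j_r$. Put
$$U=(L_{j_1}\cup\dots\cup L_{j_M})\setminus L_{j_0},\qquad Z=(h_v^1)_{v\in U}.$$
We bound the conditional Shannon entropy $\mathcal E=\operatorname{Ent}(A_1,\dots,A_M\mid Z,R)$ from both sides.

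The outputs of $j_1,\dots,j_M$ are determined by $Z$, $R$ and the features $h^1_v$ for $v\in H\cup L_{j_0}$. Each output is correct with probability at least $3\alpha/4$. By Fano's inequality,
$$\mathcal E\le(|H|+\Delta'+1)w+M+(1-3\alpha/4)M\log n. \tag{5}$$

For the other direction, fix $r\in[M]$ and let
$$Y=\big((h_v^1)_{v\in U\setminus L_{j_r}},\ (x_u)_{u\in S_{j_r}},\ A_1,\dots,A_{r-1}\big).$$
The pair $(Y,R)$ determines $Z$, since it determines all inputs in $N[L_{j_r}]$.

Now exchange the identifiers of $j_0$ and $j_r$, keeping $x$ fixed. This is a measure-preserving bijection on the values of $R$, and it exchanges $A_0$ and $A_r$. It leaves $Y$ unchanged, because no node of $U\setminus L_{j_r}$ lies in $N[j_0]\cup N[j_r]$. Therefore
$$\operatorname{Ent}(A_r\mid A_1,\dots,A_{r-1},Z,R)\ge\operatorname{Ent}(A_r\mid Y,R)=\operatorname{Ent}(A_0\mid Y,R)\ge\operatorname{Ent}(A_0\mid Y^+,R),$$
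where $Y^+$ is defined like $Y$, with $U\setminus L_{j_r}$ enlarged to $L_{j_1}\cup\dots\cup L_{j_M}$.

Condition on all of $R$ except $j_0$. Then $Y^+$ is a function of $x$ alone, and its entropy is at most
$$M(\Delta'+1)w+\epsilon n\log n+M\log n\le3\epsilon n\log n .$$
The target $j_0$ is independent of $x$ and uniform among $k=|\Gamma|-M\ge n/2$ targets. The answers of these $k$ targets have joint entropy $\log\frac{n!}{(n-k)!}\ge k\log(n/e)$. By subadditivity of entropy,
$$\operatorname{Ent}(A_0\mid Y^+,R)\ge\log(n/e)-\frac{3\epsilon n\log n}{k}\ge(1-\alpha/4)\log n-\log e .$$

Summing over $r$ by the chain rule and comparing with (5) gives
$$(|H|+\Delta'+1)w\ge M\big(\tfrac\alpha2\log n-3\big).$$
The left side is $O(\Delta^2w)$ and the right side is $\Omega\big(n\log^2n/(\Delta w)\big)$. Hence $\Delta^3w^2=\Omega(n\log^2n)$. ∎

The next lemma is the counting argument of [2], adapted to a subset of the matched pairs and to partial accuracy. In Lemmas 3 and 4, the set $H$ is arbitrary.

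**Lemma 3.** *Fix the identifiers and a set $P$ of matched pairs with no endpoint in $H$. Suppose that no source of $P$ is within distance $T$ of a target of $P$ in $G-H$. Let $\xi$ be the expected number, over the labels, of correct targets of $P$. Then $\xi\log(\xi/e)\le|H|w+\log(n+1)$.*

*Proof.* Condition on the labels of the sources outside $P$. The outputs of the targets of $P$ are then determined by the history of $H$. A fixed list of outputs has at least $k$ correct entries with probability at most $\binom{|P|}{k}\frac{(|P|-k)!}{|P|!}=\frac1{k!}$.

So the number $X$ of correct targets of $P$ satisfies $\Pr(X=k)\le2^{|H|w}/k!$, and $\mathbb E[X!]\le(n+1)2^{|H|w}$. Since $X!\ge(X/e)^X$, Jensen's inequality gives $\xi\log(\xi/e)\le\mathbb E\log X!\le\log\mathbb E[X!]$. ∎

*Proof of Theorem 4(b).* Take $H$ as at the start of this appendix. Call a matched pair $(u,j)$ *clean* if both nodes have degree at most $\Delta'$ and $u\notin S_j$. For a clean pair, $L_u$ and $L_j$ are disjoint. The expected number of clean pairs with a correct target is at least $\alpha n-\alpha n/4-\epsilon n\ge\alpha n/2$.

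Color the nodes red or blue, independently and uniformly. Let $P$ consist of the clean pairs for which $L_u$ is entirely blue and $L_j$ is entirely red. Every source of $P$ is then at distance more than $2$ from every target of $P$ in $G-H$.

Each clean pair lies in $P$ with probability at least $4^{-(\Delta'+1)}$. Thus some choice of identifiers and colors has $\xi=\Omega(n)$. Since $|H|=O(1)$, Lemma 3 gives $w=\Omega(n\log n)$. ∎

**Lemma 4.** *Fix $\alpha,\varepsilon>0$, and call some of the sources and targets outside $H$ admissible. Suppose that each admissible target has at most $\tau$ admissible sources within distance $T$ in $G-H$, where $1\le\tau\le n^{1-\varepsilon}$. Suppose also that, in expectation, at least $\alpha n/2$ matched pairs have two admissible ends and a correct target. Then $|H|w=\Omega\big((n/\tau)\log n\big)$.*

*Proof.* Consider only pairs with two admissible ends, and measure distances in $G-H$. In expectation, at most $\tau$ of these pairs have their ends within distance $T$.

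Select each pair independently with probability $1/(2\tau)$. Let $P$ consist of the selected pairs whose target has no selected source within distance $T$. A pair whose own ends are more than $T$ apart lies in $P$ with probability at least $1/(4\tau)$. Hence some choice of identifiers and of $P$ has
$$\xi\ge\frac{\alpha n/2-\tau}{4\tau}=\Omega(n/\tau).$$
Since $n/\tau\ge n^\varepsilon$, Lemma 3 gives the claim. ∎

*Proof of Theorem 4(c).* Let $k=\lceil16\Delta/\alpha\rceil$. For $r=1,\dots,k$, consider the nodes with degree in $(D_r,D_r^5]$, where $D_r=n^{5^{-(r+1)}}$. These $k$ sets are disjoint, so one of them, say $F$, has total degree at most $2m/k\le\alpha n/8$. In particular $|N[F]|\le\alpha n/4$.

Let $D$ be the corresponding $D_r$, and put $H=\{v:\deg v>D^5\}$, so that $|H|\le2m/D^5=o(n)$. Declare the sources and targets outside $N[F]\cup H$ admissible. This excludes at most $\alpha n/2$ matched pairs.

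A path of length at most $3$ between admissible nodes avoids $F$, since each of its nodes is an endpoint or adjacent to one. If it also avoids $H$, all its nodes have degree at most $D$. So Lemma 4 applies with $\tau=2D^3$, and gives $w=\Omega(D^2)$. Finally, $D\ge n^{5^{-(k+1)}}$. ∎

*Proof of Theorem 5.* Apply Lemma 4 with $H$ the set of deleted nodes, and with all sources and targets admissible. ∎

*Proof of Theorem 6.* We may assume $m,d\le n^2$, since otherwise the claim is trivial. Delete the isolated central nodes, so that $|V|\le4n^2$.

The inputs of any two instances differ by at most $\sqrt{6n}$ in norm. Hence, over all instances, each coordinate of each intermediate feature stays in an interval of length $L^T\sqrt{6n}$. Modify the network by clipping each such coordinate to its interval and rounding it to a grid of mesh $n^{-3}$. The new network has memory $w=O(d\log n)$. Rounding adds an error of norm at most $2/n$ per iteration.

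Compare each run of the new network with the ordinary run of the original one. Clipping does not increase the distance between them, so the two ordinary runs stay within $O(1/n)$. Let $e_t$ be the distance after iteration $t$ for the $(H,J)$-run of the new network. The frozen nodes contribute $O(1/n)$ to $e_t$, and the other nodes contribute at most $Le_{t-1}+2/n$. Since $e_0\le\sqrt{2|J|}$,
$$e_T\le L^T\sqrt{2|J|}+O(1/n).$$

A target with margin $1$ still ranks the correct label first unless its scores move by at least $1/\sqrt2$. So at most $2e_T^2$ such targets are lost. For large $n$, no target is lost when $J=\emptyset$, and at most $9L^{2T}|J|$ are lost otherwise.

The new network, with each target outputting its top-scoring label, therefore has accuracy $\alpha$ with cross-talk $9L^{2T}$. Theorem 2(b) completes the proof. ∎
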